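# Regularized Calibrated Inference for Covariate-Specific Treatment Effects When the Misspecified Model Is Not Sparse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals from regularized calibrated estimation are designed to survive misspecification of one of two working models. Their existing theory requires the coefficients of the wrong model to have a sparse limit. We determine when this requirement can be dropped. We consider a logistic propensity score model and a linear outcome model with at most $p$ regressors, where $p\ge n$. The regressors are bounded, sub-Gaussian and well conditioned, overlap is strict, outcomes have bounded fourth moments, and the covariate-specific effect is expanded in a fixed basis. The two lasso penalties $\lambda_0\le\lambda_1$ are nonrandom, tend to zero, and exceed a large multiple of $\sqrt{\log p/n}$. Let $s$ be the sparsity of the correct model.

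If the outcome model is correct, the usual Wald interval is valid for an arbitrary propensity score when $\sqrt n\,s\lambda_0\lambda_1\to0$. If the propensity score model is correct, it is valid for an arbitrary outcome regression when, in addition, $n^{1/4}\lambda_1\to\infty$. Each statement needs suitable interactions among the regressors, and both hold at once for discrete subpopulations. For standard regressors these conditions are also necessary for uniform validity. With the customary penalties, the bias can be of order $1/\log p$ even in a randomized trial. Some choice of penalties gives doubly robust intervals without sparsity of the wrong model if and only if $s=o(n^{1/4}/\sqrt{\log p})$. Cross-fitting the outcome model raises the exponent from $1/4$ to $2/5$, and no further.

## 1 Introduction

The effect of a treatment often varies between subpopulations. With potential outcomes $(Y^0,Y^1)$ and a few covariates $Z$ of interest, this variation is described by the covariate-specific treatment effect (CSTE) $\tau(z)=E(Y^1-Y^0\mid Z=z)$ (Abrevaya et al., 2015). In an observational study, estimating $\tau(z)$ requires adjustment for many further covariates. This is usually done through a propensity score (PS) model and an outcome regression (OR) model, either of which may be wrong.

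Tan (2020a,b) showed how to fit the two models by lasso so that Wald intervals for an average effect tolerate one wrong model. Wu, Tan, Hu and Zhou (2021) carried the method over to CSTEs. Their intervals are model-assisted, meaning that they need only a correct PS model. For discrete $Z$ and a linear OR model they are doubly robust.

These guarantees assume that the limiting coefficients of *both* models are sparse. The same assumption, in exact or approximate form, appears in Smucler et al. (2019), Ning et al. (2020) and Baybutt and Navjeevan (2023). Sparsity of a correct model may have scientific support. The limit of a wrong model is a weighted projection of an unknown function, and there is little reason for it to be sparse. Liu et al. (2023) raised this objection and responded with a different estimator. To our knowledge, it has remained open whether the calibrated estimator itself needs the assumption.

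This article answers that question for a linear OR model, under Assumptions 1–2 of Section 4.2. These require strict overlap, bounded moments, bounded and well-conditioned sub-Gaussian regressors, and nonrandom penalties above the noise level. The regressors must also contain the interactions described in Section 3.1. Necessity refers to uniform validity with the standard regressors defined there. Write $s$ for the sparsity of the correct model.

1. When the OR model is correct, sparsity of the PS limit is not needed. With the customary penalties, the unmodified interval is valid if $s\log p=o(n^{1/2})$.
2. When the PS model is correct, sparsity of the OR limit is needed at the customary penalties. Given $s\log p=o(n^{1/2})$, the exact requirement is that this limit have $o(n^{1/2})$ nonzero coefficients, with no logarithmic factor. Without it, coverage can tend to zero in a randomized trial.
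3. Raising the OR penalty above $n^{-1/4}$ removes the requirement, with no sample splitting and no other change to the method. A suitable penalty exists exactly when $s^2\log p=o(n^{1/2})$.
4. If the OR model is cross-fitted, a suitable penalty exists exactly when $s\log p=o(n^{1/2})$ and $s^5\log^3p=o(n^2)$.

The exponents $1/4$ and $2/5$ belong to these two estimators and are not minimax limits. For average effects, the estimators of Wang and Shah (2024) and Liu et al. (2023) reach the exponent $1/2$. Our results show that no retuning within the range considered, with or without this cross-fitting, matches them.

Section 2 gives the setup and reviews earlier work. Section 3 defines the estimators and states the exact conditions. Section 4 explains the conditions and gives the supporting expansions. Section 5 gives examples that attain the error bounds, and Section 6 concludes. Proofs are in the Appendix.

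## 2 Background

### 2.1 Setup

We observe $n$ independent copies of $(Y,T,X)$, where $T\in\{0,1\}$, $X=(V,Z)$ and $Y=TY^1+(1-T)Y^0$. We assume that $T\perp Y^t\mid X$ for $t=0,1$. Put
$$\pi^*(X)=P(T=1\mid X),\quad w^*=\frac{1-\pi^*}{\pi^*},\quad m^*(X)=E(Y^1\mid X),\quad \varepsilon=Y^1-m^*(X).$$

Let $\Phi^\dagger=(\phi_0,\phi_1,\dots,\phi_K)^\top$ be a fixed vector of functions of $Z$, with $\phi_0=1$. The target is
$$\mu^1(z)=\Phi^\dagger(z)^\top\{E(\Phi^\dagger\Phi^{\dagger\top})\}^{-1}E(\Phi^\dagger Y^1).$$
It equals $E(Y^1\mid Z=z)$ if the marginal structural model with basis $\Phi^\dagger$ holds. Otherwise it is the best approximation in that basis. The case $K=0$ gives $E(Y^1)$.

For functions $m$ and $w$ of $X$, the augmented inverse probability weighted score is
$$\varphi(m,w)=m(X)+T\{1+w(X)\}\{Y-m(X)\}.$$
It has conditional mean $m^*(X)$ given $X$ if either $m=m^*$ or $w=w^*$. The working models are
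$$\pi^*(X)=\{1+e^{-\gamma^\top f(X)}\}^{-1},\qquad m^*(X)=\alpha^\top g(X),\tag{1}$$
where $f_0=g_0=1$. We write $\tilde E$ for a sample average, and $\gamma_-$ for the slopes of $\gamma$, that is, all entries except the intercept.

### 2.2 Existing estimators

Regression of an estimated score on $Z$ gives valid intervals when both nuisance functions are estimated well (Semenova and Chernozhukov, 2021; Fan et al., 2022). Wu et al. (2021) allow one wrong model if the two limiting coefficient vectors have $o(n^{1/2}/\log p)$ nonzero entries in total. Bradic et al. (2019) assume that both models are correct and cross-fit the OR model. They allow OR sparsity $o(n^{3/4}/\log p)$ when the PS sparsity is $o(n^{1/2}/\log p)$.

Other constructions leave one nuisance function unrestricted. Athey et al. (2018) assume a sparse linear outcome and obtain weights from a constrained quadratic program. Gu et al. (2026) develop a related approach for black-box outcome learners. Wang and Shah (2024) assume a sparse logistic PS and use an auxiliary sample. Liu et al. (2023) cover both sparse cases with one estimator, using three separate samples and two additional constrained programs. These results do not describe the calibrated lasso estimator under dense misspecification.

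## 3 Methods

### 3.1 Regularized calibrated estimation

Following Tan (2020a,b), let $\hat\gamma$ minimize
$$F(\gamma)=\tilde E\{Te^{-\gamma^\top f}+(1-T)\gamma^\top f\}+\lambda_0\|\gamma_-\|_1,\tag{2}$$
and put $\hat w=e^{-\hat\gamma^\top f}$. Let $\hat\alpha$ minimize
$$G(\alpha)=\tfrac12\tilde E\{T\hat w(Y-\alpha^\top g)^2\}+\lambda_1\|\alpha_-\|_1,\tag{3}$$
and put $\hat m=\hat\alpha^\top g$. Any measurable choice of minimizers is allowed, with $\hat\gamma$ chosen without reference to the outcomes. The optimality conditions give
$$\|\tilde E[\{1-T(1+\hat w)\}f]\|_\infty\le\lambda_0,\qquad \|\tilde E\{T\hat w(Y-\hat m)g\}\|_\infty\le\lambda_1.\tag{4}$$

We study two versions of the estimated score.

* The *full-sample* score is $\hat\varphi=\varphi(\hat m,\hat w)$. It gives the estimator of Wu et al. (2021), and that of Tan (2020a) when $K=0$.
* For the *cross-fitted* score, (2) and (3) are solved separately on two halves of the sample. Each observation uses $\hat w$ from its own half and $\hat m$ from the other. This is the splitting scheme of Bradic et al. (2019).

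In either case, with $\tilde M=\tilde E(\Phi^\dagger\Phi^{\dagger\top})$, define
$$\hat\mu^1(z)=\Phi^\dagger(z)^\top\tilde M^{-1}\tilde E(\Phi^\dagger\hat\varphi),\tag{5}$$
$$\hat\sigma^2(z)=\Phi^\dagger(z)^\top\tilde M^{-1}\tilde E[\Phi^\dagger\Phi^{\dagger\top}\{\hat\varphi-\hat\mu^1(Z)\}^2]\tilde M^{-1}\Phi^\dagger(z).$$
Fix a point $z_0$ and a level $1-\eta\in(0,1)$. The Wald interval is $\hat\mu^1(z_0)\pm q_\eta\hat\sigma(z_0)/\sqrt n$, where $q_\eta$ is the $1-\eta/2$ normal quantile. We call it *valid on a class* if its coverage tends to $1-\eta$ uniformly over that class.

As in Wu et al. (2021), the regressors must contain certain interactions. For a constant $C_0$, we use the following two conditions.

* **(P)** Every product $\phi_lf_j$ equals $h^\top g$ for some $h$ with $\|h\|_1\le C_0$.
* **(O)** Every product $\phi_lg_j$ equals $h^\top f$ for some $h$ with $\|h\|_1\le C_0$.

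Either can be arranged for any $Z$; for example, $g=f\otimes\Phi^\dagger$ gives (P). Both hold if $Z$ is discrete, $\Phi^\dagger$ is saturated and $f=g=(1,V^\top)^\top\otimes\Phi^\dagger$.

The necessity statements concern *standard regressors*. By this we mean that $V$ has dimension at least $n$, and that each of $f$ and $g$ is either $(1,V^\top)^\top$ or $(1,V^\top)^\top\otimes\Phi^\dagger$. We also require that $\Phi^\dagger$ be bounded and orthonormal under some law of $Z$, and that $C_0$ exceed a constant depending on $\Phi^\dagger$. An example is $Z\in\{-1,1\}$ with $f=g=(1,V^\top,Z,ZV^\top)^\top$.

### 3.2 Model-assisted confidence intervals for $\mu^1(z)$

Suppose that the PS model is correct. The unpenalized limit of the OR fit is
$$\bar\alpha=\arg\min_\alpha E\{Tw^*(Y-\alpha^\top g)^2\}.$$
For $1\le s\le\bar s\le\infty$, with $s$ finite, let $\mathcal P_{\rm PS}(s,\bar s)$ contain the distributions that satisfy Assumption 1, for which the PS model holds with at most $s$ nonzero slopes, and for which $\bar\alpha$ has at most $\bar s$ nonzero slopes. The choice $\bar s=\infty$ puts no structure on the outcome regression. Define
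$$k=\min(\bar s,\lambda_1^{-2}),\qquad \rho=\sqrt s\,\lambda_0,$$
and consider the condition
$$\sqrt n\,s\lambda_0\lambda_1\to0.\tag{6}$$

**Proposition 1 (Model-assisted intervals).** *Suppose that Assumption 2 and (P) hold.*

*(i) The full-sample interval is valid on $\mathcal P_{\rm PS}(s,\bar s)$ if (6) holds and $k=o(n^{1/2})$.*

*(ii) The cross-fitted interval is valid on $\mathcal P_{\rm PS}(s,\bar s)$ if (6) holds and $\rho k=o(n^{1/2})$.*

*For standard regressors, the conditions in each part are also necessary.*

### 3.3 Doubly robust confidence intervals for $\mu^1(z)$

Let $\mathcal P_{\rm OR}(s)$ contain the distributions that satisfy Assumption 1 and for which the OR model holds with at most $s$ nonzero slopes. The propensity score is restricted only by overlap.

**Proposition 2 (Arbitrary propensity score).** *Suppose that Assumption 2 and (O) hold. Both intervals are valid on $\mathcal P_{\rm OR}(s)$ if (6) holds. For standard regressors, (6) is also necessary.*

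When (P) and (O) both hold, as for discrete $Z$, the two propositions combine. Put $\mathcal P_{\rm DR}(s)=\mathcal P_{\rm PS}(s,\infty)\cup\mathcal P_{\rm OR}(s)$.

**Proposition 3 (Doubly robust intervals).** *Suppose that the regressors are standard and satisfy (P) and (O).*

*(i) There are penalties satisfying Assumption 2 for which the full-sample interval is valid on $\mathcal P_{\rm DR}(s)$ if and only if*
$$s^2\log p=o(n^{1/2}).$$

*(ii) There are such penalties for the cross-fitted interval if and only if*
$$s\log p=o(n^{1/2})\quad\text{and}\quad s^5\log^3p=o(n^2).$$

*One may take $\lambda_0=A\sqrt{\log p/n}$, with $\lambda_1=(ns^2\log p)^{-1/6}$ in (i) and $\lambda_1=\max\{\lambda_0,n^{-2/5}(\log p)^{1/10}\}$ in (ii). Sufficiency does not need standard regressors. Under (P) alone, the same statements hold for $\mathcal P_{\rm PS}(s,\infty)$.*

Table 1 summarizes the conditions. "Customary" means $\lambda_0\asymp\lambda_1\asymp\sqrt{\log p/n}$.

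**Table 1.** Necessary and sufficient conditions for standard regressors, in addition to $s\log p=o(n^{1/2})$.

| Class | Penalties | Full sample | Cross-fitted |
|---|---|---|---|
| $\mathcal P_{\rm OR}(s)$ | customary | none | none |
| $\mathcal P_{\rm PS}(s,\bar s)$ | customary | $\bar s=o(n^{1/2})$ | $\min(\bar s,n/\log p)\sqrt{s\log p}=o(n)$ |
| $\mathcal P_{\rm PS}(s,\infty)$ | customary | never valid | $s=o(\log p)$ |
| $\mathcal P_{\rm DR}(s)$ | best choice | $s^2\log p=o(n^{1/2})$ | $s^5\log^3p=o(n^2)$ |

### 3.4 Estimation of $\mu^0(z)$ and $\tau(z)$

Replacing $T$ by $1-T$ gives an estimator of $\mu^0(z)$. Applying (5) and the variance formula to the difference of the two scores gives an interval for $\mu^1(z_0)-\mu^0(z_0)$, which is $\tau(z_0)$ under the structural models. If the conditions above hold in each arm, the expansions of Section 4.2 can be subtracted, and this interval is valid. In the examples of Section 5, $Y^0$ is pure noise and the untreated arm has negligible bias. The necessity statements therefore hold for $\tau(z_0)$ as well.

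## 4 Asymptotic properties

### 4.1 Heuristic discussion

Earlier analyses compare $\hat\alpha$ with $\bar\alpha$, which cannot in general be estimated when it is dense. We compare $\hat\alpha$ with the minimizer $\alpha_\lambda$ of the *penalized* population criterion. Van de Geer (2018) used this comparison for the lasso in Gaussian linear models.

The population gradient at $\alpha_\lambda$ has bounded Euclidean norm, so at most $O(\lambda_1^{-2})$ of its entries can be close to the threshold $\lambda_1$. Whatever the outcome regression is, the lasso therefore fluctuates like a regression on $k$ fixed variables. The distance from $\alpha_\lambda$ to $\bar\alpha$ causes no bias, because a correct PS model makes the score unbiased at every fixed $m$.

Three errors remain.

* The equations (4) hold only up to the penalties. This costs $s\lambda_0\lambda_1$.
* In the full sample, each treated outcome influences its own fitted value. This costs $k/n$. It is the own-observation bias known from unpenalized regression (Newey and Robins, 2018; Cattaneo et al., 2019; Lei and Ding, 2021).
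* Cross-fitting removes that bias. However, the second equation in (4) transfers to new data only up to an error of order $k/n$. Multiplied by the PS error, this costs $\rho k/n$.

When the OR model is correct, the last two errors are absent. The weights are computed without the outcomes, and they are balanced on the sample in which they are used. The difficulty in that case is to show that exponential weights from a dense fit do not become too large.

### 4.2 Theoretical analysis

**Assumption 1.** For a constant $C_0$:

(i) $C_0^{-1}\le\pi^*(X)\le1-C_0^{-1}$ almost surely.

(ii) For each $x\in\{f,g,\Phi^\dagger\}$, we have $\|x\|_\infty\le C_0$ almost surely and $E(xx^\top)\succeq C_0^{-1}I$. Also $E\exp\{(v^\top x)^2/C_0^2\}\le2$ for every unit vector $v$.

(iii) $E\{m^*(X)^4\}\le C_0$, $E(\varepsilon^4\mid X)\le C_0$ and $E(\varepsilon^2\mid X)\ge C_0^{-1}$.

**Assumption 2.** The dimensions of $f$ and $g$ are at most $p$, where $p\ge n$. With $\lambda_*=\sqrt{\log p/n}$, the penalties are nonrandom and satisfy $A\lambda_*\le\lambda_0\le\lambda_1\to0$. Here $A$ is a sufficiently large constant depending on $C_0$ and $K$.

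Assumption 1(ii) is stronger than the compatibility conditions in Wu et al. (2021), because it also bounds the largest eigenvalue and the tails of linear combinations. We do not assume that the limiting weights of a wrong PS model are bounded.

Define the penalized population coefficients
$$\gamma_\lambda=\arg\min_\gamma\ E\{Te^{-\gamma^\top f}+(1-T)\gamma^\top f\}+\lambda_0\|\gamma_-\|_1,$$
$$\alpha_\lambda=\arg\min_\alpha\ \tfrac12E\{Tw^*(Y-\alpha^\top g)^2\}+\lambda_1\|\alpha_-\|_1,$$
and put $w_\lambda=e^{-\gamma_\lambda^\top f}$ and $m_\lambda=\alpha_\lambda^\top g$. Let $\gamma^*$ and $\alpha^*$ denote the true coefficients when the corresponding model holds. All stochastic orders below are uniform over the stated class.

**Theorem 1 (The fitted models).** *Suppose that Assumptions 1–2 hold.*

*(a) Whether or not either model is correct, $\hat\gamma$ exists with probability tending to one, and*
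$$\|\hat\gamma-\gamma_\lambda\|_2^2=O_p\{1/(n\lambda_0^2)\},\qquad \tilde E\{T(\hat w-w_\lambda)^2\}=o_p(1).$$

*(b) On $\mathcal P_{\rm PS}(s,\bar s)$, under (6),*
$$\|\hat\gamma-\gamma^*\|_1=O_p(s\lambda_0),\quad \|\hat\gamma-\gamma^*\|_2=O_p(\rho),\quad \|\hat\alpha-\alpha_\lambda\|_2^2=O_p(k/n+\rho^2).$$

*(c) On $\mathcal P_{\rm OR}(s)$, under (6), $\|\hat\alpha-\alpha^*\|_1=O_p(s\lambda_1)$.*

For a score $\varphi^\circ$ with nonrandom nuisance functions, let $\hat\mu^\circ$ be (5) with $\varphi^\circ$ in place of $\hat\varphi$. Let $\sigma^2(z_0)$ be the population sandwich variance of this least squares estimator.

**Theorem 2 (Correct outcome model).** *Suppose that Assumption 2, (O) and (6) hold. On $\mathcal P_{\rm OR}(s)$, with $\varphi^\circ=\varphi(m^*,w_\lambda)$, both estimators satisfy*
$$\hat\mu^1(z_0)=\hat\mu^\circ(z_0)+o_p(n^{-1/2}),\qquad \hat\sigma^2(z_0)=\sigma^2(z_0)+o_p(1).$$

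**Theorem 3 (Correct propensity score model).** *Suppose that Assumption 2, (P) and (6) hold. On $\mathcal P_{\rm PS}(s,\bar s)$, with $\varphi^\circ=\varphi(m_\lambda,w^*)$,*
$$\hat\mu^1(z_0)=\hat\mu^\circ(z_0)+o_p(n^{-1/2})+\begin{cases}O_p(k/n)&\text{for the full-sample estimator},\\ O_p(\rho k/n)&\text{for the cross-fitted estimator}.\end{cases}$$
*In both cases $\hat\sigma^2(z_0)=\sigma^2(z_0)+o_p(1)$.*

Lemma 2 in the Appendix shows that $\|\alpha_\lambda-\bar\alpha\|_2^2\le C\sum_{j\ge1}\min(\lambda_1^2,\bar\alpha_j^2)$. When this sum tends to zero, the variance in Theorem 3 is asymptotically that of Wu et al. (2021). A larger penalty then has no first-order cost.

## 5 Counterexamples

We use standard regressors. In every design, $Z$ is independent of all other variables and $\Phi^\dagger(Z)$ is orthonormal. The variables $\varepsilon$ and $Y^0$ are independent standard normal, and are independent of $(X,T)$. Put
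$$s_1=\min(s,\lfloor1/\lambda_1\rfloor),\qquad W=V_1+\dots+V_{s_1}.$$

**(C1)** The coordinates of $V$ are independent uniform signs, $\operatorname{logit}\pi^*=\lambda_0W/2$, and $Y^1=\lambda_1W/2+\varepsilon$.

For the other two designs, suppose that (6) holds, so that eventually $s_1=s$. Put $\nu=\lfloor k/16\rfloor$ and $\mathcal I=\{s+1,\dots,s+\nu\}$. Let $D$ be a further independent uniform sign. Generate $V$ as in (C1), and then multiply the coordinates in $\mathcal I$ by $\sqrt{1+D}$. Thus $\|V_{\mathcal I}\|_2^2=\nu(1+D)$, so $D$ is a function of $V$ that marks observations of high leverage. Let
$$Y^1=\nu^{-1/2}\sum_{j\in\mathcal I}V_j+DU+\varepsilon.$$

**(C2)** $U=1$ and $\pi^*=1/2$.

**(C3)** $U=W/\sqrt s$ and $\operatorname{logit}\pi^*=\lambda_0W/2$.

In all three designs $\mu^1(z)=0$.

**Theorem 4 (Exact biases).** *Suppose that Assumption 2 holds and the regressors are standard. Design (C1) belongs to $\mathcal P_{\rm PS}(s,\bar s)\cap\mathcal P_{\rm OR}(s)$. If also (P) and (6) hold and $\liminf k/\sqrt n>0$, then (C2) and (C3) belong to $\mathcal P_{\rm PS}(s,\bar s)$ for large $n$. Under these respective conditions,*
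$$\hat\mu^1(z_0)-\mu^1(z_0)=\{1+o_p(1)\}B_n+n^{-1/2}\sigma_n\xi_n.$$
*Here $\xi_n\to N(0,1)$ in distribution, $\sigma_n$ is nonrandom and bounded away from zero and infinity, and $\hat\sigma(z_0)=\sigma_n+o_p(1)$. The bias is as follows.*

*(a) In (C1), for both estimators, $B_n=s_1\lambda_0\lambda_1/8$.*

*(b) In (C2), for the full-sample estimator, $B_n=-\nu/n$.*

*(c) In (C3), for the cross-fitted estimator, $B_n=\rho\nu/n$.*

Design (C2) is a randomized trial. Take the customary penalties, $s=1$, $\bar s=\infty$ and $\log p=o(n^{1/2})$. Then $|B_n|\asymp1/\log p$, while the interval has length of order $n^{-1/2}$. Its coverage therefore tends to zero. This does not contradict Tan (2020a) or Wu et al. (2021), whose sparsity conditions exclude the example.

## 6 Discussion

Under Assumptions 1–2, the two working models of regularized calibrated estimation play different roles. A dense PS fit does no harm when the linear OR model is correct. A dense OR fit can invalidate the interval when the PS model is correct, and its penalty must then balance two separate biases.

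Tuning for prediction does not achieve this balance. In (C2) with finite $\bar s\gg n^{1/2}$, the design and the bias are the same for all $\lambda_1\le\bar s^{-1/2}$ that satisfy Assumption 2 and (6). This range includes the penalties for which $\hat\alpha$ is consistent for $\bar\alpha$.

We have not analyzed cross-validation, since our penalties are nonrandom. It would be useful to find a data-driven rule that controls $k$ directly. Nonlinear outcome links and a growing number of basis functions are also outside the present results.

## Appendix: Proofs

We argue along an arbitrary sequence of distributions in the relevant class, which gives uniformity. The constants $c,C>0$ depend only on $C_0$ and $K$. Inequalities between random quantities hold with probability tending to one. Estimated coefficients are held fixed inside $E$, and $\|u\|_n^2=\tilde E(u^2)$. Every bound proved for the full sample also applies to either half.

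Assumption 1(ii) implies that $\|E(ax)\|_2\le C\{E(a^2)\}^{1/2}$ for $x=f,g$ and any random variable $a$. Condition (6) implies
$$s\lambda_*\le s\lambda_0\le s\lambda_1\to0,\qquad \rho^2=o(n^{-1/2}).\tag{7}$$

### A.1 Two lemmas

For a nonrandom index set $J$ containing $0$, put
$$\kappa=(|J|/n)^{1/2},\qquad N(d)=\kappa\|d\|_2+\lambda_*\|d_{J^c}\|_1.$$

**Lemma 1.**

*(a) Let $(a_i,x_i)$ be independent, where $x_i$ has at most $p^2$ coordinates, each bounded by $C$. Put $\omega^2=n^{-1}\sum_iE(a_i^2)$ and $\zeta=n^{-1}\sum_i\{a_ix_i-E(a_ix_i)\}$. Then $\|\zeta\|_\infty\le C\omega\lambda_*$ with probability at least $1-C/\log p$. Moreover,*
$$E\|\zeta_J\|_2^2\le C\omega^2\kappa^2,\qquad E\sup_{d\ne0}\frac{|\zeta^\top d|}{N(d)}\le C\omega.$$

*(b) Let $x=f$ or $g$. Let $a=T\min\{w(X),1\}$, where $w>0$ is a nonrandom function with $E(w^{-2})\le C$. If $\kappa\to0$, then simultaneously for all $d$,*
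$$\|d\|_2\le C\tilde E(a|x^\top d|)+O_p(\lambda_*)\|d_{J^c}\|_1.$$

*(c) Let $x=g$ or $(Tw^*)^{1/2}g$. Simultaneously for all $d$,*
$$\big|\,\|x^\top d\|_n-\{E(x^\top d)^2\}^{1/2}\big|\le O_p(1)N(d).$$

*Proof.* (a) Symmetrization and the maximal inequality for Rademacher sums give $E\|\zeta\|_\infty\le C\omega\lambda_*$. The Efron–Stein inequality gives $\operatorname{var}\|\zeta\|_\infty\le C\omega^2/n$. Chebyshev's inequality then gives the first claim. Summing coordinate variances gives the second. The third follows from $|\zeta^\top d|\le(\|\zeta_J\|_2/\kappa+\|\zeta\|_\infty/\lambda_*)N(d)$.

(b) This is a small-ball argument in the manner of Mendelson (2015). Put $u=x^\top d$ and $\bar a=E(a\mid X)$. By Cauchy–Schwarz,
$$\{E(u^2)\}^2\le E(\bar a|u|)\,E(|u|^3/\bar a)\le C\|d\|_2^3\,E(a|u|).$$
Hence $E(a|u|)\ge c\|d\|_2$. Symmetrization, contraction and (a) give
$$\sup_{N(d)\le1}|(\tilde E-E)(a|x^\top d|)|=O_p(1).$$
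By homogeneity, $c\|d\|_2\le\tilde E(a|u|)+O_p(1)N(d)$. The term $O_p(\kappa)\|d\|_2$ is absorbed on the left.

(c) We use the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1). If $\mathbf X$ has $n$ independent isotropic rows with sub-Gaussian norm at most $L$, then for any bounded set $\mathcal T$,
$$E\sup_{v\in\mathcal T}\big|\|\mathbf Xv\|_2-\sqrt n\|v\|_2\big|\le CL^2E\sup_{v\in\mathcal T}|\mathbf g^\top v|,$$
where $\mathbf g$ is standard normal. With $\Gamma=E(xx^\top)$, apply this to the rows $\Gamma^{-1/2}x_i$ and the set $\mathcal T=\Gamma^{1/2}\{d:N(d)\le1\}$. The Gaussian expectation is at most $C|J|^{1/2}/\kappa+C\sqrt{\log p}/\lambda_*\le C\sqrt n$. ∎

Next let $(\theta_\lambda,\lambda)$ be either $(\gamma_\lambda,\lambda_0)$ or $(\alpha_\lambda,\lambda_1)$. Let $b$ be minus the gradient of the unpenalized population loss at $\theta_\lambda$. Optimality gives $b_0=0$, $|b_j|\le\lambda$, and $b_j=\lambda\operatorname{sign}(\theta_{\lambda,j})$ for each nonzero slope. Define
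$$J=\{0\}\cup\{j:|b_j|>\lambda/2\}.\tag{8}$$
Then $|J|\le1+4\|b\|_2^2/\lambda^2$, and $\theta_\lambda$ vanishes outside $J$. The subgradient inequality on $J$ therefore gives
$$\Delta(d):=\lambda\|(\theta_\lambda+d)_-\|_1-\lambda\|(\theta_\lambda)_-\|_1-b^\top d\ \ge\ \tfrac12\lambda\|d_{J^c}\|_1.\tag{9}$$

**Lemma 2.**

*(a) We have $\|\gamma_\lambda\|_2\le C$, and $E(w_\lambda^q)$ is bounded for each fixed real $q$. The set (8) for $\gamma_\lambda$ has at most $C\lambda_0^{-2}$ elements.*

*(b) We have $\|\bar\alpha\|_2\le C$ and $\|\bar\alpha-\alpha_\lambda\|_2^2\le C\sum_{j\ge1}\min(\lambda_1^2,\bar\alpha_j^2)$. On $\mathcal P_{\rm PS}(s,\bar s)$, the set (8) for $\alpha_\lambda$ has at most $Ck$ elements.*

*In both cases $\kappa^2\le C/\log p\to0$.*

*Proof.* (a) Overlap gives $\pi^*e^{-u}+(1-\pi^*)u\ge c|u|-C$. As in Lemma 1(b), $E|\gamma^\top f|\ge c\|\gamma\|_2$. The population criterion is thus at least $c\|\gamma\|_2-C$, and it is at most $1$ at zero. So $\gamma_\lambda$ exists and is bounded. Sub-Gaussianity bounds the moments of $w_\lambda$. Finally, $b=E\{(Tw_\lambda-1+T)f\}$ has bounded Euclidean norm.

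(b) The matrix $\Sigma=E(Tw^*gg^\top)$ has eigenvalues in $[c,C]$, so $\bar\alpha=\Sigma^{-1}E(Tw^*Yg)$ is bounded. Put $e=\bar\alpha-\alpha_\lambda$, so that $b=\Sigma e$. Let $L=\{j\ge1:|\bar\alpha_j|>\lambda_1\}$. Since $b_j\alpha_{\lambda,j}\ge0$,
$$c\|e\|_2^2\le b^\top e\le\lambda_1|L|^{1/2}\|e\|_2+\|b\|_2\Big(\sum_{j\ge1,\,j\notin L}\bar\alpha_j^2\Big)^{1/2}.$$
Together with $\|b\|_2\le C\|e\|_2$, this gives the bound on $e$. It follows that $\|b\|_2^2\le C\min(\bar s\lambda_1^2,1)=Ck\lambda_1^2$. ∎

### A.2 Proof of Theorem 1

The function $H(u)=u^2/(1+|u|)$ is convex and satisfies $e^{-u}-1+u\ge H(u)/2$. For $0\le a\le1$, Jensen's inequality gives $\tilde E\{aH(u)\}\ge H\{\tilde E(a|u|)\}$.

**(a)** Use the set (8) for $\gamma_\lambda$. Put $u=f^\top d$, $a=T\min(w_\lambda,1)$, $\ell=\tilde E(a|u|)$ and $\zeta=(\tilde E-E)\{(Tw_\lambda-1+T)f\}$. Then
$$F(\gamma_\lambda+d)-F(\gamma_\lambda)=\tilde E\{Tw_\lambda(e^{-u}-1+u)\}-\zeta^\top d+\Delta(d).\tag{10}$$
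For large $A$, Lemma 1(a) gives $\|\zeta\|_\infty\le\lambda_0/4$ and $\|\zeta_J\|_2=O_p(\kappa)$. By (9) and Lemma 1(b), for all $d$ the right side of (10) is at least
$$\tfrac12H(\ell)-O_p(\kappa)\ell+\tfrac18\lambda_0\|d_{J^c}\|_1.\tag{11}$$
By Lemma 1(b), this tends to infinity with $\|d\|_2$, so a minimizer exists. At a minimizer, (11) is nonpositive. Hence $\ell=O_p(\kappa)$, $\lambda_0\|d_{J^c}\|_1=O_p(\kappa^2)$ and $\|d\|_2=O_p(\kappa)$. This proves the first bound.

To control the weights we use a leave-one-out comparison, a familiar device from stability analysis (Bousquet and Elisseeff, 2002). Let $F_i$ be $F$ with its $i$th summand deleted and the divisor $n$ retained. Deletion changes $\ell$ and the linear term in (10) by at most
$$n^{-1}\{1+w_\lambda(X_i)\}|f(X_i)^\top d|\le Cn^{-1/2}\max_j\{1+w_\lambda(X_j)\}\,N(d)=o_p(1)N(d).$$
Here we used $|f^\top d|\le C_0\sqrt n\,N(d)$ and the bounded fourth moment of $w_\lambda$. The argument for (11) therefore applies to all the $F_i$ on a single event. On that event they have minimizers $\hat\gamma^{(i)}$ with $\max_i\|\hat\gamma^{(i)}\|_2\le C$. We choose $\hat\gamma^{(i)}$ as a function of the other observations.

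If $T_i=1$, adding the inequalities $F(\hat\gamma)\le F(\hat\gamma^{(i)})$ and $F_i(\hat\gamma^{(i)})\le F_i(\hat\gamma)$ gives
$$\hat w(X_i)\le\exp\{-f(X_i)^\top\hat\gamma^{(i)}\}.$$
Consequently,
$$\tilde E(T\hat w^8)\le n^{-1}\sum_i\exp\{-8f(X_i)^\top\hat\gamma^{(i)}\}\,1\{\|\hat\gamma^{(i)}\|_2\le C\},$$
where a summand is zero if $F_i$ has no minimizer. By independence and sub-Gaussianity, the right side has bounded expectation.

At $d=\hat\gamma-\gamma_\lambda$ we have $|\hat w-w_\lambda|\le(\hat w+w_\lambda)\min(1,|u|)$. Cauchy–Schwarz now gives
$$\tilde E\{T(\hat w-w_\lambda)^2\}\le\ell^{1/2}\left[\tilde E\frac{T(\hat w+w_\lambda)^4}{\min(w_\lambda,1)}\right]^{1/2}=o_p(1).$$

**(b)** Put $\delta=\hat\gamma-\gamma^*$, and let $S$ be the support of $\gamma^*$ together with $0$. The population gradient vanishes at $\gamma^*$. Expanding $F$ there as in (10), with $\ell=\tilde E\{T\min(w^*,1)|f^\top\delta|\}$, gives
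$$\tfrac12H(\ell)+\tfrac34\lambda_0\|\delta_{S^c}\|_1\le\tfrac54\lambda_0\|\delta_S\|_1.$$
Thus $\|\delta\|_1\le C\sqrt s\|\delta\|_2$. Lemma 1(b) with $J=S$, together with (7), gives $\|\delta\|_2\le C\ell$. Hence $H(\ell)\le C\rho\ell$. Since $\rho\to0$, we get $\ell\le C\rho$, and both bounds on $\delta$ follow.

We record two consequences. First, $|f^\top\delta|\le C_0\|\delta\|_1=o_p(1)$, so $\hat w/w^*\to1$ uniformly. Second, let $a\ge0$ be a nonrandom function of the observation with $E(a^2)\le C$. Lemma 1(a), applied to the entries of $ff^\top$, gives
$$\tilde E\{a(f^\top\delta)^2\}\le C\|\delta\|_2^2+C\lambda_*\|\delta\|_1^2=O_p(\rho^2).\tag{12}$$

Now use the set (8) for $\alpha_\lambda$. Put $r=Y^1-m_\lambda$, which has a bounded fourth moment, and $\zeta=(\tilde E-E)(Tw^*rg)$. For any $d$, with $v=g^\top d$,
$$G(\alpha_\lambda+d)-G(\alpha_\lambda)=\tfrac12\tilde E(T\hat wv^2)-\tilde E\{T(\hat w-w^*)rv\}-\zeta^\top d+\Delta(d).\tag{13}$$
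By (12), the second term is at most $O_p(\rho)\|Tv\|_n$ in absolute value. Also $\|\zeta\|_\infty\le\lambda_1/4$. At $d=\hat\alpha-\alpha_\lambda$ we therefore have
$$c\|Tv\|_n^2+\tfrac14\lambda_1\|d_{J^c}\|_1\le O_p(\rho)\|Tv\|_n+O_p(\kappa)\|d\|_2.$$
Lemma 1(b) with $w=1$ gives $\|d\|_2\le C\|Tv\|_n+O_p(\lambda_*)\|d_{J^c}\|_1$. Substituting this, and using $\kappa\to0$, yields $\|Tv\|_n^2+\lambda_1\|d_{J^c}\|_1=O_p(\kappa^2+\rho^2)$. With Lemma 1(c), we conclude that
$$\|d\|_2+\|v\|_n=O_p(\kappa+\rho),\qquad N(d)=O_p(\kappa^2+\rho^2).\tag{14}$$
Since $\kappa^2\le Ck/n$, part (b) follows.

**(c)** Put $d=\hat\alpha-\alpha^*$, $v=g^\top d$ and $Q^2=\tilde E(T\hat wv^2)$. Let $S$ be the support of $\alpha^*$ together with $0$. Part (a) gives $\tilde E(T\hat w^2)\le C$. Applying Lemma 1(a) conditionally on all $(X_i,T_i)$ then gives $\|\tilde E(T\hat w\varepsilon g)\|_\infty\le\lambda_1/4$. Hence
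$$\tfrac12Q^2+\tfrac34\lambda_1\|d_{S^c}\|_1\le\tfrac54\lambda_1\|d_S\|_1.$$
In particular, $\|d\|_1\le C\sqrt s\|d\|_2$. Apply Lemma 1(b) and (c) with $J=S$. They give $\|v\|_n\le C\|d\|_2$ and
$$\|d\|_2\le C\tilde E\{T\min(w_\lambda,1)|v|\}\le CQ+C\|T(\hat w-w_\lambda)\|_n\|v\|_n.$$
By part (a), the last term is $o_p(1)\|d\|_2$. Thus $\|d\|_2^2\le CQ^2\le C\lambda_1\sqrt s\|d\|_2$, and so $\|d\|_1\le Cs\lambda_1$. ∎

### A.3 Proofs of Theorems 2 and 3

In both theorems, $\varphi^\circ$ has a bounded fourth moment. Given $X$, its mean is $m^*(X)$ and its variance is at least $c$. Since $K$ is fixed, $\sigma(z_0)$ is bounded away from zero and infinity, and Lyapunov's theorem gives
$$\sqrt n\{\hat\mu^\circ(z_0)-\mu^1(z_0)\}/\sigma(z_0)\to N(0,1).\tag{15}$$
The sandwich estimator based on $\varphi^\circ$ is consistent by the law of large numbers. It therefore suffices to show that $\|\hat\varphi-\varphi^\circ\|_n=o_p(1)$, and to bound
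$$R_\phi=\tilde E\{\phi(\hat\varphi-\varphi^\circ)\}$$
for each entry $\phi$ of $\Phi^\dagger$. For the cross-fitted estimator, we do this on each half.

**Proof of Theorem 2.** For either estimator,
$$\hat\varphi-\varphi^\circ=T(\hat w-w_\lambda)\varepsilon+\{1-T(1+\hat w)\}g^\top(\hat\alpha-\alpha^*).$$
Given all $(X_i,T_i)$, the contribution of the first term to $R_\phi$ has mean zero and variance at most $C\|T(\hat w-w_\lambda)\|_n^2/n=o_p(n^{-1})$. By (4) and (O), the contribution of the second is at most $C_0\lambda_0\|\hat\alpha-\alpha^*\|_1=O_p(s\lambda_0\lambda_1)$. Hence $R_\phi=o_p(n^{-1/2})$.

The first term has empirical norm $o_p(1)$ by the conditional Markov inequality. The second has empirical norm $O_p(s\lambda_1)=o_p(1)$. ∎

**Proof of Theorem 3.** In the notation of the proof of Theorem 1(b),
$$\hat\varphi-\varphi^\circ=(1-T/\pi^*)v+T(\hat w-w^*)(r-v).\tag{16}$$
Its empirical norm is $o_p(1)$, by (14) and the uniform convergence of $\hat w/w^*$. In the cross-fitted case we use $\|v\|_n=O_p(\|d\|_2)$, which follows from independence.

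By (P), $\phi f^\top\delta=g^\top h$ for a vector $h$ that is linear in $\delta$. It satisfies $\|h\|_1\le C_0\|\delta\|_1=O_p(s\lambda_0)$. The eigenvalue bounds give $\|h\|_2\le C\|\delta\|_2=O_p(\rho)$.

*Full sample.* Write $\hat w-w^*=-\hat wf^\top\delta+O\{(f^\top\delta)^2\}$ in (16). By (4), the linear part contributes at most $\lambda_1\|h\|_1=o_p(n^{-1/2})$. By (12) and (14), the quadratic part contributes at most
$$C\tilde E\{T(f^\top\delta)^2(|r|+|v|)\}=O_p(\rho^2)+o_p\{\rho(\kappa+\rho)\}.$$
Therefore
$$R_\phi=\tilde E\{\phi(1-T/\pi^*)g\}^\top d+o_p(n^{-1/2}+\kappa^2).\tag{17}$$
The vector multiplying $d$ has mean zero. By Lemma 1(a) and (14), the first term is $O_p(\kappa^2+\rho^2)$. This proves the full-sample bound.

*Cross-fitting.* Let $\tilde E$ refer to the half on which the score is evaluated. This half determines $\delta$ and $h$. Let $\tilde E'$, $\hat w'$ and $\delta'$ refer to the other half, which determines $d$ and $\zeta$.

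By independence, the first term of (16) contributes $O_p(\|d\|_2/\sqrt n)=o_p(n^{-1/2})$. In the second term, write $\hat w-w^*=-w^*f^\top\delta+O\{(f^\top\delta)^2\}$. Apply (12) and Lemma 1(a) conditionally on the other half. Since $E\{Tw^*(r-v)g\}=b-\Sigma d$, we obtain
$$R_\phi=-h^\top(b-\Sigma d)+O_p(\lambda_*\|h\|_1+\rho^2)+o_p(n^{-1/2}).$$

Put $\tilde\Sigma=\tilde E'(Tw^*gg^\top)$ and $\hat b=\tilde E'\{T\hat w'(r-v)g\}$. Direct rearrangement gives
$$b-\Sigma d=(\tilde\Sigma-\Sigma)d+(\hat b-\zeta)-\tilde E'\{T(\hat w'-w^*)(r-v)g\}.$$
By (4), $|h^\top(\hat b-\zeta)|\le2\lambda_1\|h\|_1=o_p(n^{-1/2})$. With norms and maxima taken over the other half, the product of $h$ with the last term is at most
$$C\|f^\top\delta'\|_n\Big\{\|r\,g^\top h\|_n+\|v\|_n\max_i|g(X_i)^\top h|\Big\}.$$
Since $h$ is independent of that half, $\|r\,g^\top h\|_n=O_p(\rho)$ and the maximum is $O_p(\rho\sqrt{\log n})$. Also $(\kappa+\rho)\sqrt{\log n}=O(1)$, because $\kappa^2\le C/\log p$ and $p\ge n$. The display is therefore $O_p(\rho^2)$. We have shown that
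$$R_\phi=-\big[(\tilde E'-E)\{Tw^*(g^\top h)g\}\big]^\top d+o_p(n^{-1/2}).\tag{18}$$
Lemma 1(a), applied conditionally on $h$, bounds the first term by $O_p(\rho)N(d)=O_p(\rho\kappa^2+\rho^3)$. This proves the cross-fitted bound. ∎

### A.4 Proof of Theorem 4

In every design the regressors are bounded and orthonormal. Given $(Z,D)$, a linear combination of them is a constant plus a weighted sum of independent signs. Assumption 1(ii) follows. Overlap holds because $|\lambda_0W|\le1$, and the moment conditions are immediate.

**(a)** Both models in (C1) are correct, with $s_1$ nonzero slopes. We have $E(2T-1\mid X)=\tanh(\lambda_0W/4)$ and $P(T=1)=1/2$. Since $E(W^4)\le3s_1^2$ and $s_1\lambda_0^2\to0$,
$$\mu_T:=E(Y\mid T=1)=\tfrac12\lambda_1E\{W\tanh(\lambda_0W/4)\}=\{1+o(1)\}\,s_1\lambda_0\lambda_1/8.$$

The intercept-only fits satisfy $\hat w=1+O_p(n^{-1/2})$ and $\hat m=\mu_T+O_p(n^{-1/2})$. For $j\le s_1$, we have $0\le E\{(2T-1)V_j\}\le\lambda_0/4$, and by symmetry $E(TYV_j)=\lambda_1/4$. The other entries of the two population gradients vanish. Hence, for large $n$,
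$$\|E\{(1-2T)f\}\|_\infty\le\lambda_0/4,\qquad\|E\{T(Y-\mu_T)g\}\|_\infty\le\lambda_1/4.$$
By Lemma 1(a), the intercept-only fits satisfy both inequalities in (4) strictly. By convexity, they are the only minimizers.

Put $\varphi^\circ=\varphi(\mu_T,1)$. For either estimator,
$$\hat\varphi-\varphi^\circ=(1-2T)(\hat m-\mu_T)+T(\hat w-1)(Y-\hat m).$$
Thus $R_\phi=O_p(n^{-1})$ and $\|\hat\varphi-\varphi^\circ\|_n=o_p(1)$. Since $E(\varphi^\circ\mid Z)=\mu_T$, the argument for (15) gives a normal limit centered at $\mu_T$. This proves (a).

**(b) and (c).** The proof has three steps.

*Step 1: the population lasso.* Identify $\mathcal I$ with the positions of the main effects $V_j$, $j\in\mathcal I$, in $g$. The term $DU$ is orthogonal to every regressor under the weight $1-\pi^*$. For a regressor involving $V_{\mathcal I}$, this follows from sign symmetry. For any other regressor, it follows from independence and $E(D)=0$.

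Hence $\bar\alpha=\nu^{-1/2}1_{\mathcal I}$, which has $\nu\le\bar s$ nonzero entries. This proves that the designs belong to $\mathcal P_{\rm PS}(s,\bar s)$.

The columns of $\Sigma$ indexed by $\mathcal I$ equal those of $I/2$. Also $\|\Sigma-I/2\|_{\rm op}\to0$, because $\pi^*\to1/2$ uniformly. Since $\nu^{-1/2}\ge4\lambda_1$, the optimality conditions are satisfied by
$$\alpha_\lambda=(\nu^{-1/2}-2\lambda_1)1_{\mathcal I},\qquad b=\lambda_11_{\mathcal I}.$$
Thus $J=\{0\}\cup\mathcal I$ and $r=2\lambda_1\sum_{j\in\mathcal I}V_j+DU+\varepsilon$. In particular, $E\{rU(1+D)\}=E(U^2)=1$, and so
$$E\{Tw^{*2}rU(1+D)\}\to1/2.\tag{19}$$
Finally, $\kappa^2\asymp\nu/n$ is at least of order $n^{-1/2}$. By (7), $\rho=o(\kappa)$.

*Step 2: linearization.* Let $d^\circ$ equal $2\zeta$ on $\mathcal I$ and zero elsewhere. Both $d=\hat\alpha-\alpha_\lambda$ and $d^\circ$ have Euclidean norm $O_p(\kappa)$ and $N$-norm $O_p(\kappa^2)$. For either vector, Lemma 1(c) shows that the first term on the right of (13) is one quarter of its squared Euclidean norm, up to $o_p(\kappa^2)$. The second term is $O_p(\rho\kappa)=o_p(\kappa^2)$. Also $\zeta_0d_0=O_p(\kappa/\sqrt n)=o_p(\kappa^2)$.

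Since $\|d^\circ\|_\infty\le\lambda_1/2$, adding $d^\circ$ to $\alpha_\lambda$ changes no sign. Hence $\Delta(d^\circ)=0$. Substituting in (13) and using (9),
$$0\ge G(\alpha_\lambda+d)-G(\alpha_\lambda+d^\circ)\ge\tfrac14\|d-d^\circ\|_2^2+\tfrac14\lambda_1\|d_{J^c}\|_1-o_p(\kappa^2).$$
Therefore
$$N(d-d^\circ)=o_p(\kappa^2).\tag{20}$$

*Step 3: the leading term.* Let $n'$ be the size of the sample used to fit $\hat\alpha$, and let $\tilde E'$ be its average. Put $a=Tw^*r$. Let $a'$ be any nonrandom function of the observation with a bounded fourth moment, and put $\zeta'=(\tilde E'-E)(a'g)$. By (20) and Lemma 1(a),
$$\zeta'^\top d=2\zeta_{\mathcal I}'^\top\zeta_{\mathcal I}+o_p(\kappa^2).$$

The vectors $aV_{\mathcal I}$ and $a'V_{\mathcal I}$ have means of bounded norm. By Cauchy–Schwarz, their covariance matrices $\Gamma$ and $\Gamma'$ have bounded operator norm. Expand $\zeta_{\mathcal I}'^\top\zeta_{\mathcal I}$ as a double sum over observations. The diagonal part has mean $[\nu E\{aa'(1+D)\}+O(1)]/n'$ and variance $O(\nu^2/n^3)$. The off-diagonal part has mean zero and variance at most $2\operatorname{tr}(\Gamma\Gamma')/n'^2=O(\nu/n^2)$. Since $\nu\to\infty$,
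$$\zeta'^\top d=\frac{2\nu}{n'}\big[E\{aa'(1+D)\}+o_p(1)\big].\tag{21}$$

For (b), take $n'=n$ and $a'=\phi(1-T/\pi^*)$, so that $aa'=-\phi Tw^{*2}r$. Then (17), (19) and (21) give
$$R_\phi=-\frac\nu n\{E\phi+o_p(1)\}.$$

For (c), the PS fit has zero slopes and an intercept $\hat\gamma_0=O_p(n^{-1/2})$, by the argument in (a). Hence $g^\top h=\phi(\hat\gamma_0-\rho U/2)$. The intercept contributes $O_p\{n^{-1/2}N(d)\}=o_p(n^{-1/2})$ to (18). Take $n'=n/2$ and $a'=\phi Tw^*U$. Then (18), (19) and (21) give, on each half,
$$R_\phi=\frac{\rho\nu}n\{E\phi+o_p(1)\}+o_p(n^{-1/2}).$$

Finally, $\Phi^\dagger(z_0)^\top\tilde M^{-1}E(\Phi^\dagger)\to1$ in probability. Parts (b) and (c) now follow from (15) and the variance statement in Theorem 3. ∎

### A.5 Proofs of Propositions 1–3

Sufficiency in Propositions 1 and 2 follows from Theorems 2 and 3 and (15).

For necessity, suppose first that (6) fails. We have $s_1\lambda_0\lambda_1\ge\min(s\lambda_0\lambda_1,\lambda_0/2)$ and $\sqrt n\lambda_0\to\infty$. So in (C1), $\sqrt nB_n$ is bounded away from zero along a subsequence.

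Suppose next that (6) holds but the second condition in Proposition 1(i) or (ii) fails. Along a subsequence, $k/\sqrt n$ is then bounded away from zero. So is $\sqrt n|B_n|$, in (C2) for part (i) and in (C3) for part (ii).

In each case, pass to a further subsequence on which $\sqrt nB_n/\sigma_n$ tends to a nonzero limit $t$, possibly infinite. By Theorem 4, the coverage tends to $P\{|N(0,1)+t|\le q_\eta\}<1-\eta$. This proves Propositions 1 and 2.

For Proposition 3, put $k=\lambda_1^{-2}$. Condition (6) and Assumption 2 imply that $s\log p=o(n^{1/2})$ and
$$s^2\lambda_1^2\log p\to0.\tag{22}$$
Validity of the full-sample interval also requires $1/(\sqrt n\lambda_1^2)\to0$. Multiplying this by (22) gives $s^2\log p=o(n^{1/2})$. Validity of the cross-fitted interval requires $\sqrt{s\log p}/(n\lambda_1^2)\to0$. Multiplying this by (22) and squaring gives $s^5\log^3p=o(n^2)$.

Conversely, consider the penalties stated in (i). Both $\sqrt n\,s\lambda_0\lambda_1$ and $k/\sqrt n$ are of order $(s^2\log p/\sqrt n)^{1/3}$, and $\lambda_1\gg n^{-1/4}\gg\lambda_0$. For the penalties stated in (ii), put $x=(s^5\log^3p/n^2)^{1/5}$. Then $\sqrt n\,s\lambda_0\lambda_1=O(x+s\log p/\sqrt n)$ and $\rho k/\sqrt n=O(x^{1/2})$. In both cases Assumption 2 holds, and Propositions 1 and 2 apply. ∎
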